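# Lower bounds for primal-dual interior-point methods for convex quadratic optimization over symmetric cones with a structured quadratic term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a well-behaved quadratic term can improve the iteration bounds for convex quadratic optimization over a symmetric cone of large rank $r$. On every non-polyhedral symmetric cone, and for every $\kappa\in[1+r^{-1/4},3]$, we construct one problem without equality constraints whose Hessian is a Z-transformation with condition number $\kappa$. Every method whose straight steps stay in a fixed two-sided neighborhood of the central path needs $\Omega((\kappa-1)\sqrt r\log\frac r\varepsilon)$ steps on it, for all small $\varepsilon$. A full-step method attains this order. On the orthant, in the same model, the worst case for positive definite Z-matrices is $\Theta(r^{1/3}\log\frac r\varepsilon)$ when $\log\frac r\varepsilon$ lies between a constant and $r^{2/3}$. Thus a recent bound of Vladu is sharp, and it fails on every other symmetric cone of large rank. Finally, on non-polyhedral cones, one problem with any fixed condition number $\kappa>1$ attains the known large-update bounds of nine standard kernel functions, even with exact line search.

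**MSC:** 90C25; 90C51

**Keywords:** interior-point methods; convex quadratic optimization; kernel function; Euclidean Jordan algebras; Z-transformation; lower bounds

## 1 Introduction

Kernel functions were brought into interior-point methods (IPMs) for linear optimization (LO) by Peng *et al.* [1] and Bai *et al.* [2]. Cai *et al.* [3] carried this theory over to convex quadratic optimization over symmetric cones (CQSCO). They obtained $O(\sqrt r\log\frac r\varepsilon)$ iterations for small updates, and a table of large-update bounds of which the best is $O(\sqrt r\log r\log\frac r\varepsilon)$. They also suggested dynamic updates of the barrier parameter as a way to do better. Their bounds depend on the cone only through its rank $r$, and use only the positive semidefiniteness of the Hessian $\mathcal Q$.

On the orthant, structure is known to help. Sonnevend *et al.* [4] found classes of LO problems with exponents $1/4$ and $3/8$ in place of $1/2$. Vladu [5] showed that $O(r^{1/3})$ adaptive steps halve the barrier parameter if there are no equality constraints and $\mathcal Q$ is a symmetric M-matrix, that is, positive definite with non-positive off-diagonal entries. The corresponding operators on a symmetric cone are the positive definite Z-transformations of Gowda and Tao [6].

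As for lower bounds, Todd and Ye [7] proved $\Omega(r^{1/3})$ for long-step LO methods; see also [4]. Deza *et al.* [8] used redundant Klee-Minty cubes, and Allamigeon *et al.* [9] counted the segments of polygonal curves near the central path. These LO instances say nothing about a well-conditioned or Z-type Hessian. The Riemannian bound of Nesterov and Todd [10] holds for general cones, but only for steps of bounded local norm.

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and cone of squares $\mathcal K$. We consider the special case

$$\min\Big\{\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle: x\in\mathcal K\Big\}\tag{P}$$

of CQSCO, with $\mathcal Q$ self-adjoint and positive definite. The condition number $\kappa$ is the ratio of the extreme eigenvalues of $\mathcal Q$. We call $\mathcal Q$ a *Z-transformation* if $\langle\mathcal Qx,s\rangle\le0$ whenever $x,s\in\mathcal K$ and $\langle x,s\rangle=0$.

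A pair $(x,s)$ is strictly feasible if $x,s\in\operatorname{int}\mathcal K$ and $s=\mathcal Qx+c$. For each $\mu>0$ exactly one such pair, the $\mu$-center, satisfies $x\circ s=\mu e$. Let $P$ be the quadratic representation, and let $w$ be the Nesterov-Todd (NT) scaling point, defined by $P(w)s=x$. Put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$

A kernel function $\psi$ satisfies $\psi(1)=\psi'(1)=0$ and $\psi''>0$, and tends to infinity at $0$ and at $\infty$. It defines the barrier $\Psi(v)=\sum_i\psi(\lambda_i(v))$. The search direction is the unique solution of

$$\Delta s=\mathcal Q\Delta x,\qquad d_x+d_s=-\psi'(v).\tag{1}$$

Figure 1 shows the algorithm of [3] with a central start.

> Set $\mu=1$ and let $(x,s)$ be the $1$-center.
> While $r\mu\ge\varepsilon$:
> (a) replace $\mu$ by $(1-\theta)\mu$;
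> (b) while $\Psi(v)>\tau$, solve (1), choose $\alpha>0$ preserving strict feasibility, and add $\alpha(\Delta x,\Delta s)$ to $(x,s)$.

**Figure 1 Algorithm.**

To cover arbitrary directions and dynamic updates, we count segments as in [9]. For $R\ge2$, let $\mathcal N(R)$ be the set of strictly feasible pairs with $\lambda_{\max}(v)\le R\lambda_{\min}(v)$. This condition does not depend on $\mu$. Write

$$L=\log\frac r\varepsilon.$$

Let $S_R(L)$ be the least number of segments of a polygonal curve in $\mathcal N(R)$ that starts with $\langle x,s\rangle\ge r/2$ and ends with $\langle x,s\rangle\le2\varepsilon$. If $\Psi(v)\le\Psi_0$ for some $\mu$, then the pair lies in $\mathcal N(R)$, with $R$ depending only on $\psi$ and $\Psi_0$. So $S_R(L)$ is a lower bound for every method that achieves this reduction while keeping $\Psi$ bounded along straight steps. The small-update methods of [3] are of this kind, by Corollary 3.4 and Lemma 4.4 there.

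The aim of this paper is to prove the following three statements, for fixed $R$ and sufficiently large $r$ and $L$.

- On every non-polyhedral cone, the worst case of $S_R(L)$ for condition number $\kappa\in[1+r^{-1/4},3]$ is $\Theta((\kappa-1)\sqrt r\,L)$. One instance attains it for all such $L$. Its Hessian is a Z-transformation that differs from the identity by an operator of rank two.
- On the orthant, the worst case for Z-transformations is $\Theta(r^{1/3}L)$ when $L\le r^{2/3}$. The upper bound is due to Vladu [5], and we supply the lower bound.
- On every non-polyhedral cone and for every fixed $\kappa>1$, one instance attains nine of the large-update bounds in [3] under exact line search. For the power kernel tuned to give $O(\sqrt r\log r\cdot L)$, it forces $\Omega(\sqrt{r/\log r}\,L)$ iterations.

Our examples use two familiar ideas: many repeated constraints can steer the central path [8], and variables without strict complementarity behave like $\sqrt\mu$ [11]. On a non-polyhedral cone we let $r-2$ such variables push a rank-two block along a curved part of the boundary.

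Section 2 collects the algebraic tools. Section 3 studies segments in $\mathcal N(R)$, and Section 4 analyzes the steps of the algorithms. The iteration bounds are derived in Section 5, and Section 6 contains closing remarks.

Throughout, $\|\cdot\|$ is the Frobenius norm or the induced operator norm, and $x\preceq s$ means $s-x\in\mathcal K$. For a strictly feasible pair, $l$ and $m$ denote the smallest and largest eigenvalues of $\sqrt\mu\,v$, and $g=\sqrt{\langle x,s\rangle/r}$. Thus $l\le g\le m$, and $m\le Rl$ on $\mathcal N(R)$.

## 2 Preliminaries

We use the following standard facts [12]. For all $a,b\in\mathcal V$ we have $P(a)\mathcal K\subseteq\mathcal K$ and $\|a\circ b\|\le\max_i|\lambda_i(a)|\,\|b\|$. For $x,s\in\operatorname{int}\mathcal K$ we have $\det(P(x^{1/2})s)=\det x\det s$.

**Lemma 2.1** (*cf.* Proposition 21 and Lemma 30 in [13]) *Let $x,s,u\in\operatorname{int}\mathcal K$ and $\mu>0$. The eigenvalues of $\mu v^2$ are those of $P(x^{1/2})s$. They are unchanged if $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$. Moreover,*
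$$\|P(x^{1/2})s-\mu e\|\le\|x\circ s-\mu e\|.$$

The next lemma does not require $x$ and $s$ to share a Jordan frame.

**Lemma 2.2** *Let $(x,s)$ be strictly feasible.*

(i) *For every idempotent $f$, $\langle x,f\rangle\langle s,f\rangle\ge l^2(\operatorname{tr}f)^2$.*

(ii) *If $u$ belongs to a Jordan frame of $x-s$, then $\langle x,u\rangle\langle s,u\rangle\le m^2$.*

*Proof* Lemma 2.1 gives $l^2x^{-1}\preceq s\preceq m^2x^{-1}$. The spectral decomposition of $x$ and the Cauchy-Schwarz inequality give $\langle x,f\rangle\langle x^{-1},f\rangle\ge(\operatorname{tr}f)^2$. This proves (i).

For (ii), put $x_1=\langle x,u\rangle$ and $s_1=\langle s,u\rangle$. Then $(x-s)\circ u=(x_1-s_1)u$. Since $\operatorname{tr}u=1$, Jensen's inequality gives $\langle s^2,u\rangle\ge s_1^2$. Hence
$$\langle s,x\circ u\rangle=\langle s^2,u\rangle+(x_1-s_1)s_1\ge x_1s_1.$$
Also $\langle s,P(x)u\rangle\le m^2\langle x^{-1},P(x)u\rangle=m^2x_1$. Therefore
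$$0\le\langle s,P(x-x_1e)u\rangle=\langle s,P(x)u\rangle-2x_1\langle s,x\circ u\rangle+x_1^2s_1\le x_1(m^2-x_1s_1).\qquad\square$$

Suppose that $\mathcal K$ is not polyhedral and $r\ge4$. Fix a Jordan frame $c_1,\dots,c_r$. Some off-diagonal Peirce space is nonzero, since otherwise $\mathcal K$ would be an orthant. After renumbering, choose $z\in\mathcal V_{12}$ with $\|z\|^2=2$. Then $z^2=c_1+c_2$ (Proposition IV.1.4 in [12]). Put
$$e_0=c_1+c_2,\qquad f=c_3+\dots+c_r,\qquad N=r-2,\qquad\hat f=f/\sqrt N.$$
The map $\left(\begin{smallmatrix}a&b\\b&d\end{smallmatrix}\right)\mapsto ac_1+dc_2+bz$ is a trace-preserving isomorphism of the symmetric $2\times2$ matrices onto a subalgebra $\mathcal W$ of $\mathcal V$, and $f\circ\mathcal W=0$. It sends rank-one orthogonal projectors to primitive idempotents.

## 3 Properties of the neighborhoods of the central path

### 3.1 Non-polyhedral cones

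**Example A** Let $1<\kappa\le3$, and put
$$\eta=\frac{\kappa-1}{\kappa+1}\le\frac12,\qquad\Lambda=\frac{\eta\sqrt N}2,\qquad u=\frac{e_0+z}2.$$
Define
$$\mathcal Qx=x-\eta\langle\hat f,x\rangle u-\eta\langle u,x\rangle\hat f,\qquad x^*=\Lambda c_1,\quad s^*=\Lambda c_2,\quad c=s^*-\mathcal Qx^*.$$

The elements $u$ and $\hat f$ are orthonormal, so $\mathcal Q$ has the eigenvalues $1$ and $1\pm\eta$ and condition number $\kappa$. Both elements lie in $\mathcal K$, so $\mathcal Q$ is a Z-transformation. The pair $(x^*,s^*)$ is optimal. We measure progress by the linear function $T=\langle f,x\rangle/N$. Every feasible pair satisfies

$$x-s=\Lambda(c_1-c_2+Tz+Te_0)+\phi f,\qquad\phi=\frac{\eta\langle u,x-x^*\rangle}{\sqrt N}.\tag{2}$$

**Lemma 3.1** *In Example A, every pair in $\mathcal N(R)$ satisfies $T\le2g$ and $g\le m\le3R^2T$.*

*Proof* We have
$$rg^2=\langle x,s\rangle\ge\langle x-x^*,s-s^*\rangle\ge\tfrac12\|x-x^*\|^2.$$
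Since $N\ge r/2$, this gives $\|x-x^*\|\le2g\sqrt N$. Hence $T\le2g$ and $|\phi|\le g$. By (2) and Lemma 2.2(i), $l^2\le T(T-\phi)\le3Tm$. Thus $m^2\le R^2l^2\le3R^2Tm$. $\square$

We now show that a planar projection of $\mathcal N(R)$ lies in a thin strip along a hyperbola, so that all segments are short.

**Lemma 3.2** *In Example A, let $\Lambda\ge24R^2$. Along a segment in $\mathcal N(R)$ on which $T\le1$, the value of $\log T$ varies by at most $48R^2/\Lambda$.*

*Proof* Let $H=H(T)=\sqrt{1+T^2}$. Diagonalizing the $2\times2$ part of (2) gives
$$x-s=\Lambda(T+H)u_++\Lambda(T-H)u_-+\phi f,$$
where $u_+,u_-,c_3,\dots,c_r$ is a Jordan frame and $u_++u_-=e_0$. In particular, $\langle x,u_+\rangle\ge\Lambda(H+T)$ and $\langle s,u_-\rangle\ge\Lambda(H-T)$. Lemma 2.2(ii) yields
$$0\le\langle s,u_+\rangle+\langle x,u_-\rangle\le\frac{m^2}\Lambda\Big(\frac1{H+T}+\frac1{H-T}\Big)=\frac{2Hm^2}\Lambda.$$
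Furthermore, $\langle x,e_0\rangle=\Lambda(T+H)+\langle s,u_+\rangle+\langle x,u_-\rangle$. By Lemma 3.1, the linear function $Y=\langle x,e_0\rangle/\Lambda-T$ therefore satisfies

$$H(T)\le Y\le H(T)+\frac{18\sqrt2R^4T^2}{\Lambda^2}\qquad(T\le1).\tag{3}$$

Let $T_0\le T_1$ be the values of $T$ at the ends of the segment, and let $\bar T$ be their mean. Apply the left inequality of (3) at the ends and the right one at the midpoint. Since $H''\ge2^{-3/2}$ on $[0,1]$,
$$\frac{(T_1-T_0)^2}{16\sqrt2}\le\frac{H(T_0)+H(T_1)}2-H(\bar T)\le\frac{18\sqrt2R^4\bar T^2}{\Lambda^2}.$$
So $T_1-T_0\le24R^2\bar T/\Lambda\le\bar T$. It follows that $T_0\ge\bar T/2$ and $\log(T_1/T_0)\le(T_1-T_0)/T_0\le48R^2/\Lambda$. $\square$

### 3.2 The orthant

**Example B** Let $\mathcal K=\mathbf R^r_+$ with $r\ge128R^2$. For this example put $J=\lfloor r/2\rfloor$, $N=r-J$, and
$$h=4(R^2/N)^{1/3}\le1,\qquad t_j=\exp(-jh),\qquad k_j=Nh\,t_j^{-1/2},\qquad k=N+\sum_{j=1}^Jk_j.$$
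Write $x=(y,\xi)\in\mathbf R^N\times\mathbf R^J$ and $T=\frac1N\sum_iy_i$. The objective is
$$\frac k{2N}\sum_{i=1}^Ny_i^2+\sum_{j=1}^Jk_j\Big(\frac12\xi_j^2-\xi_jT+t_j\xi_j\Big).$$

The off-diagonal entries of $\mathcal Q$ are $0$ or $-k_j/N$, and

$$\langle x,\mathcal Qx\rangle=\frac kN\sum_i(y_i-T)^2+NT^2+\sum_jk_j(\xi_j-T)^2.\tag{4}$$

Hence $\mathcal Q$ is a positive definite Z-matrix.

**Lemma 3.3** *In Example B, every strictly feasible pair satisfies $NT^2\le\langle x,s\rangle$, and also $l^2\le7T^{3/2}$ if $T\le1$. Along a segment in $\mathcal N(R)$ on which $t_{J+1}\le T\le1$, the value of $\log T$ varies by less than $3h$.*

*Proof* The first inequality follows from (4) and $c\ge0$. Write $s=(\sigma,\zeta)$. Then
$$\zeta_j=k_j(\xi_j-T+t_j),\qquad\sum_i\sigma_i=NT+\sum_jk_j(T-\xi_j).$$
Since $\xi_j$ and $\zeta_j$ are positive, $T-\xi_j\le\min\{T,t_j\}$. Summing two geometric series, we get
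$$\sum_jk_j\min\{T,t_j\}\le\frac{2Nh\sqrt T}{1-\exp(-h/2)}\le6N\sqrt T.$$
Lemma 2.2(i), applied to the first $N$ coordinates, gives $l^2\le T^2+6T^{3/2}$. This proves the second inequality.

If $\log T$ varies by $3h$ or more, the segment contains points with $T=t_{j-1}$ and $T=t_{j+1}$ for some $1\le j\le J$. At the first point $\xi_j\ge t_{j-1}-t_j$. At the second, $\zeta_j\ge k_j(t_j-t_{j+1})$. So at their midpoint
$$\xi_j\zeta_j\ge\tfrac14k_jt_j^2(2\cosh h-2)\ge\tfrac14Nh^3t_j^{3/2}=16R^2t_j^{3/2}.$$
But there $T=t_j\cosh h\le1$, so that
$$\xi_j\zeta_j\le R^2l^2\le7R^2(t_j\cosh1)^{3/2}<14R^2t_j^{3/2},$$
a contradiction. $\square$

For comparison we record two upper bounds. The proof of the first is a continuous form of Vladu's potential argument [5].

**Lemma 3.4** *Let $\mathcal K=\mathbf R^r_+$.*

(i) (*cf.* Theorem 2 in [5]) *If $\mathcal Q$ is a Z-matrix and $L\ge1$, then $S_2(L)=O(r^{1/3}L)$.*

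(ii) *For every fixed instance of* (P), *$\limsup_{L\to\infty}S_2(L)/L\le2$.*

*Proof* Suppose that the primal coordinates of a $\mu_0$-center and a $\mu_1$-center differ by factors of at most $2$. At the point with parameter $a$ on their chord, each product $x_is_i$ is then within a factor $2$ of $(1-a)\mu_0+a\mu_1$. So the chord lies in $\mathcal N(2)$.

Parametrize the central path by $t=\frac12\log\mu$. Since $x_is_i=\exp(2t)$, we may write $x_i'=x_i(1+p_i)$ and $s_i'=s_i(1-p_i)$. The preceding observation gives

$$S_2(L)\le1+\frac1{\log2}\int_{-L/2}^0(1+\|p\|_\infty)\,dt.\tag{5}$$

(i) From $\langle x',s'\rangle\ge0$ we get $\sum p_i^2\le r$, and hence $|\sum p_i|\le r$. The symmetry of $\mathcal Q$ gives $\langle x',s''\rangle=\langle x'',s'\rangle$, which simplifies to $\sum p_i'=\sum(p_i^3-p_i)$. Inverses of M-matrices are non-negative, so
$$x'=2\big(\mathcal Q+\operatorname{diag}(s_i/x_i)\big)^{-1}s\ge0.$$
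Thus $p_i\ge-1$, and $\|p\|_\infty^3\le\sum p_i^3+2r\le\sum p_i'+3r$. The integral of $\|p\|_\infty^3$ over $[-L/2,0]$ is therefore at most $2r+3rL/2$. Apply Hölder's inequality in (5).

(ii) Near $\mu=0$, the functions $x_i$ and $s_i=\mu/x_i$ are bounded and semialgebraic. The Puiseux series of $x_i$ in $\sqrt\mu$ thus has a leading exponent in $[0,2]$, and $1+p_i$ converges to this exponent. Hence $\limsup\|p\|_\infty\le1$, and (5) applies. $\square$

## 4 Analysis of the algorithms

### 4.1 Full NT steps

The first lemma shows how much a small condition number does help. It holds on every symmetric cone.

**Lemma 4.1** *Let $\kappa\le3$, $\eta=\frac{\kappa-1}{\kappa+1}$ and $\theta=1/(4r^{1/4}+4\eta\sqrt r)$. Suppose that $\|v^2-e\|\le\frac14$. Replace $\mu$ by $(1-\theta)\mu$ and take the step* (1) *with $\alpha=1$ and $\psi(t)=\frac{t^2-1}2-\log t$. Then the whole step lies in $\mathcal N(2)$, and $\|v^2-e\|\le\frac14$ holds again. For arbitrary $\kappa$, the same is true with $\theta=1/(4\sqrt r)$.*

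*Proof* Scale all quantities with the old $\mu$. Then
$$d_x+d_s=(1-\theta)v^{-1}-v=-\theta e+k,\qquad k=(1-\theta)(v^{-1}-e)+(e-v),$$
and $\|k\|^2\le\|v^{-1}-v\|^2\le\frac1{12}$. We claim that

$$\|d_x\circ d_s\|\le\frac3{16}\le\frac{1-\theta}4.\tag{6}$$

If $\theta=1/(4\sqrt r)$, then $\langle d_x,d_s\rangle\ge0$ gives $\|d_x\circ d_s\|\le\frac12\|d_x+d_s\|^2\le\frac12(\frac14+\frac1{\sqrt{12}})^2<\frac3{16}$.

In the other case, multiply $\mathcal Q$, $c$, $s$ and $\mu$ by a common positive factor so that $\|\mathcal Q-I\|\le\eta$. This changes none of $v,d_x,d_s$. Put $p=(e+w^2)^{-1}$ and $h=w\circ p$. Then
$$0\preceq p\preceq e,\qquad P(w)^{1/2}p=P(w)^{-1/2}(e-p)=h,\qquad\|h\|\le\sqrt r/2.$$
Write $d_x=-\theta p+\xi$ and $d_s=-\theta(e-p)+\sigma$, so that $\xi+\sigma=k$. With $\tilde\xi=P(w)^{1/2}\xi$, the equation $\Delta s=\mathcal Q\Delta x$ becomes
$$P(w)^{-1/2}\sigma=\mathcal Q\tilde\xi-\theta(\mathcal Q-I)h.$$
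It follows that
$$\langle\xi,\sigma\rangle\ge\tfrac12\|\tilde\xi\|^2-\theta\eta\|h\|\|\tilde\xi\|\ge-\frac{\theta^2\eta^2r}8\ge-\frac1{128}.$$
Hence $\|\xi\|^2+\|\sigma\|^2\le\frac1{12}+\frac1{64}<\frac1{10}$, and
$$\|d_x\circ d_s\|\le\frac{\theta^2\sqrt r}4+\theta(\|\xi\|+\|\sigma\|)+\|\xi\|\|\sigma\|\le\frac1{64}+\frac1{4\sqrt5}+\frac1{20}<\frac3{16}.$$
This proves (6).

For $0\le a\le1$ we have $(v+ad_x)\circ(v+ad_s)=(1-a)v^2+a(1-\theta)e+a^2d_x\circ d_s$. By (6), this element is within distance $\frac14(1-a\theta)$ of $(1-a\theta)e$. As long as both factors are interior, Lemma 2.1 gives the same estimate for $P((v+ad_x)^{1/2})(v+ad_s)$. The product of their determinants thus stays bounded away from zero. By continuity both factors are interior for all $a\in[0,1]$, and the estimate gives both assertions. $\square$

### 4.2 Large updates

Large-update methods need not stay in a fixed $\mathcal N(R)$, so we follow their iterates directly. Let $\mathcal K$ be non-polyhedral, with the notation of Section 2.

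**Example C** Let $\kappa>1$, $\bar\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\Lambda=\bar\eta\sqrt{N/2}$. Let $\mathcal Q$ multiply $\hat f+z/\sqrt2$ by $\kappa^{-1/2}$, multiply $\hat f-z/\sqrt2$ by $\kappa^{1/2}$, and fix every element orthogonal to these two. Let $c=-4\Lambda(c_1-c_2)$.

The condition number is $\kappa$, and $\mathcal Q(f+\Lambda z)=f-\Lambda z$. Hence $s=\mathcal Qx+c$ holds on the plane

$$\begin{aligned}x&=Ye_0+\Lambda\big(2(c_1-c_2)+Tz\big)+Tf,\\ s&=Ye_0-\Lambda\big(2(c_1-c_2)+Tz\big)+Tf.\end{aligned}\tag{7}$$

Put $D=Y^2-\Lambda^2(4+T^2)$. The pair (7) is strictly feasible exactly when $T,Y,D>0$, and $x\circ s=De_0+T^2f$. The $1$-center has $T=D=1$.

**Lemma 4.2** *The iterates of Figure 1 stay in the plane* (7). *There $v=ae_0+bf$, with $a=\sqrt{D/\mu}$ and $b=T/\sqrt\mu$. With $U=-a\psi'(a)$, a step of size $\alpha$ gives*

$$b_+=b-\frac\alpha2\psi'(b),\qquad a_+^2=a^2+\alpha U-\alpha^2G,\tag{8}$$

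*where $G$ does not depend on $\alpha$. If $T\le1$, $\mu\le1$ and $|U|\le\frac12\Lambda^2\psi'(b)$, then $G\ge\frac1{10}\Lambda^2\psi'(b)^2$.*

*Proof* Let $x_0,s_0$ be the components of $x,s$ in $\mathcal W$. With inverses taken in $\mathcal W$, we have $s_0=Dx_0^{-1}$. Hence $w=x_0/\sqrt D+f$, which gives the formula for $v$. The second equation of (1) is equivalent to
$$P(w)^{-1}\Delta x+\Delta s=\mu Ux_0^{-1}-\sqrt\mu\,\psi'(b)f.$$
Consider a direction $(\Delta T,\Delta Y)$ in the plane. Differentiating $s_0=Dx_0^{-1}$ shows that the left side equals
$$(2Y\Delta Y-2\Lambda^2T\Delta T)\,x_0^{-1}+2\Delta T\,f.$$
So the unique solution of (1) lies in the plane, with
$$\Delta T=-\frac{\sqrt\mu}2\psi'(b),\qquad\Delta Y=\frac{\mu U+2\Lambda^2T\Delta T}{2Y}.$$
This yields (8) with $G=(\Lambda^2(\Delta T)^2-(\Delta Y)^2)/\mu$. Since $Y\ge2\Lambda$, the additional hypotheses give $|\Delta Y|\le\frac34\Lambda|\Delta T|$. Hence $G\ge\frac7{64}\Lambda^2\psi'(b)^2$. $\square$

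We allow $\psi$ to depend on $r$, and assume that, for a constant $A\ge1$,

$$t\psi''(t)+\psi'(t)>0,\quad t<1,\tag{9a}$$
$$t\psi''(t)-\psi'(t)>0,\quad t>1,\tag{9b}$$
$$(t-1)/A\le\psi'(t)\le At,\quad t\ge1.\tag{9c}$$

The first two conditions are (23a) and (23b) in [3]. The third expresses quadratic growth.

As in [3], let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. Define

$$\rho_1=\rho(\sqrt r),\quad\rho_2=\rho(2\sqrt r),\quad\omega=\frac{\rho_1}{\rho_1-\rho_2}\ge1,\quad B=\min\Big\{r,\frac1{\rho_1}\sqrt{\frac r\omega}\Big\}.\tag{10}$$

Let $F(\alpha)$ be the value of $\Psi$ after a step of size $\alpha$. We call the step *admissible* if $F'(\alpha)\le0$. Steps found by exact line search are admissible.

For the rest of this section, fix $\kappa>1$, $A\ge1$, $\theta\in(0,1)$ and $\tau_0>0$, and let $\tau=\tau_0r$. All constants, including those implied by $O(\cdot)$, depend only on these four numbers. Put
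$$b_0=\sqrt{1+\tau_0/A},\qquad b_1=\frac{1+2\sqrt{A\tau_0}}{\sqrt{1-\theta}},\qquad\beta_0=\frac{b_0-1}A,$$
$$\gamma_0=\min\Big\{1,\frac{\bar\eta^2\beta_0^2}{40}\Big\},\qquad C_1=\max\Big\{4,\frac{A^2b_1^2}{\sqrt{\gamma_0}}\Big\}.$$

**Lemma 4.3** *Let $B$ exceed a suitable constant, and run Figure 1 on Example C with admissible steps. Then at all times $T\le1$ and*

$$1\le b\le b_1,\qquad a^2\le\Big(b_1^2+\frac{C_1r}B\Big)b^2,\qquad-\psi'(a)\le C_1\sqrt{r\omega}.\tag{11}$$

*Whenever a step is taken,*

$$\beta_0\le\psi'(b)\le Ab_1,\qquad U\le\frac{C_1r}B,\qquad G\ge\gamma_0r.\tag{12}$$

*Proof* We use induction, starting from $a=b=T=1$. An update of $\mu$ leaves $T$ and $a/b$ unchanged and decreases $-\psi'(a)$. It occurs only when $N\psi(b)\le\tau$, which implies $b\le1+2\sqrt{A\tau_0}$ by (9c). So updates preserve (11).

Now suppose that (11) holds and that $\Psi=2\psi(a)+N\psi(b)>\tau$.

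*Step 1: proof of (12).* If $a\le\rho_1$, then $U\le\rho_1C_1\sqrt{r\omega}\le C_1r/B$. If $\rho_1<a\le1$, then (9a) gives $U\le2\sqrt r\rho_1\le C_1r/B$. In both cases convexity gives
$$\psi(a)\le\psi(\rho_1)+\rho_1C_1\sqrt{r\omega}\le2\sqrt r+C_1r/B.$$
If $a>1$, then $U<0$, and both $|U|$ and $\psi(a)$ are at most $Aa^2=O(r/B)$. As $B\le r$, we have in all cases
$$|U|=O(r/B),\qquad\psi(a)=O(r/\sqrt B).$$
For large $B$ this forces $N\psi(b)>\tau/2$. By (9c), $b\ge b_0$ and $\beta_0\le\psi'(b)\le Ab_1$. Since $\Lambda^2\ge\bar\eta^2r/4$, the last part of Lemma 4.2 applies for large $B$ and gives $G\ge\gamma_0r$.

*Step 2: the first two bounds in (11).* From $a_+^2>0$ we get $\alpha\le|U|/G+a/\sqrt G=O(B^{-1/2})$. For large $B$, therefore, $\alpha\le1$ and $1<b_+<b$. In particular, $T$ decreases.

If $a<b$, then $a_+^2\le b_1^2+C_1r/B$. If $a\ge b$, then $\psi'(a)/a\ge\psi'(b)/b$ by (9b), and so
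$$\frac{a_+^2}{a^2}\le1-\alpha\frac{\psi'(b)}b\le\frac{b_+^2}{b^2}.$$
In either case the second bound is preserved.

*Step 3: the third bound in (11).* Suppose that $-\psi'(a_+)>C_1\sqrt{r\omega}$. Then $a_+<\rho_2$ and $a_+<a$. Put $W=2\alpha G-U$. By (8),
$$W>0,\qquad W^2=U^2+4G(a^2-a_+^2).$$
If $a\le\rho_1$, then $W\ge U\ge2\sqrt r\,a_+$. If $a>\rho_1$, then $a^2-a_+^2\ge a_+(\rho_1-\rho_2)\ge a_+^2/\omega$. In both cases $W\ge2a_+\sqrt{\gamma_0r/\omega}$. Consequently,
$$F'(\alpha)=-\psi'(a_+)\frac W{a_+}-\frac N2\psi'(b)\psi'(b_+)\ge2C_1\sqrt{\gamma_0}\,r-\frac12A^2b_1^2r>0.$$
This contradicts admissibility. $\square$

## 5 Complexity of the algorithms

### 5.1 Iteration bounds in two-sided neighborhoods

In this subsection $R\ge2$ and $L\ge4\log(12R^2)$.

**Theorem 5.1** *Let $1<\kappa\le3$ and $\eta=\frac{\kappa-1}{\kappa+1}$. If $\mathcal K$ is non-polyhedral and $\eta\sqrt r\ge72R^2$, then Example A satisfies*
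$$S_R(L)\ge\frac{\eta\sqrt r\,L}{576R^2}.$$
*On any symmetric cone, every instance of* (P) *with condition number at most $\kappa$ satisfies*
$$S_R(L)\le\big\lceil4(r^{1/4}+\eta\sqrt r)L\big\rceil,$$
*and full NT steps achieve this bound.*

*Proof* We have $\Lambda\ge\eta\sqrt r/3\ge24R^2$. By Lemma 3.1, any curve in the definition of $S_R(L)$ starts with $T\ge1/(3\sqrt2R^2)$ and ends with $T\le2\sqrt2\exp(-L/2)$. So $\log T$ sweeps out a subinterval of $(-\infty,0]$ of length $L/2-\log(12R^2)\ge L/4$. By Lemma 3.2, this takes at least $\Lambda L/(192R^2)$ segments.

For the upper bound, start at the $1$-center and apply Lemma 4.1 repeatedly. After $\lceil L/\theta\rceil$ steps, $r\mu\le\varepsilon$ and $\langle x,s\rangle\le\frac54\varepsilon$. $\square$

For fixed $R$, the two bounds have the same order when $\kappa-1\ge r^{-1/4}$.

**Theorem 5.2** *If $r\ge128R^2$ and $L\le r^{2/3}$, then Example B satisfies*
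$$S_R(L)\ge\frac{r^{1/3}L}{61R^{2/3}}.$$

*Proof* At the start of the curve, $l^2\ge1/(2R^2)$. By Lemma 3.3, the curve starts with $T\ge(14R^2)^{-2/3}$ and ends with $T\le2\exp(-L/2)$. Since $(J+1)h\ge2r^{2/3}$, the interval between these two numbers lies in $[t_{J+1},1]$. Its logarithmic length is at least $L/2-\log(12R^2)\ge L/4$. By Lemma 3.3, at least $L/(12h)$ segments are needed. Finally, $h\le4(2R^2/r)^{1/3}$. $\square$

Combining these theorems with Lemmas 3.4 and 4.1, we obtain the following classification.

**Corollary 5.3** *Fix $R\ge2$, and let $\mathcal K$ be a symmetric cone of sufficiently large rank $r$. Over instances of* (P) *whose Hessian is a Z-transformation, the largest value of $S_R(L)$ is*

- *$\Theta(r^{1/3}L)$ if $\mathcal K$ is polyhedral and $L\le r^{2/3}$;*
- *$\Theta(r^{1/2}L)$ if $\mathcal K$ is not polyhedral.*

*Over all instances of* (P), *the supremum of $\limsup_{L\to\infty}S_R(L)/L$ is at most $2$ if $\mathcal K$ is polyhedral, and is $\Theta(\sqrt r)$ otherwise. The constants depend only on $R$.*

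Thus replacing two coordinates of the orthant by one three-dimensional second-order cone, which keeps the rank, raises the exponent from $1/3$ to $1/2$.

**Remark 5.4** With exact recentering, the method of [5] moves between centers whose primal coordinates differ by factors of at most $2$. The chords between them lie in $\mathcal N(2)$, as shown in the proof of Lemma 3.4. So Theorem 5.2 applies to that method as well.

### 5.2 Application to the eligible kernel functions

**Theorem 5.5** *Fix $\kappa>1$, $A\ge1$, $\theta\in(0,1)$ and $\tau_0>0$. There are positive constants $\gamma,B_0,L_0$, depending only on these numbers, with the following property. Let $\mathcal K$ be non-polyhedral, let $\psi$ satisfy* (9a)-(9c), *and let $B$ be given by* (10). *If $B\ge B_0$ and $L\ge L_0$, then the algorithm of Figure 1, with $\tau=\tau_0r$ and any admissible steps, takes at least*
$$\gamma B\log\frac r\varepsilon$$
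*inner iterations on Example C.*

*Proof* Consider one outer iteration. Each step lowers $b$ by at least $\alpha\beta_0/2$, so $\sum\alpha\le2b_1/\beta_0$. Summing (8) and using (11) and (12), we obtain
$$\gamma_0r\sum\alpha^2\le\Big(b_1^2+\frac{C_1r}B\Big)b_1^2+\frac{C_1r}B\sum\alpha=O\Big(\frac rB\Big).$$
There are at most $1+L/\theta$ outer iterations. Over the whole run, therefore, $\sum\alpha^2=O(L/B)$.

Each step lowers $\log T$ by $\log(b/b_+)\le Ab_1\alpha/2$. Initially $T=1$, and at termination $T=b\sqrt\mu\le b_1\exp(-L/2)$. For large $L$, the whole run thus has $\sum\alpha\ge L/(2Ab_1)$. By the Cauchy-Schwarz inequality, the number of steps is at least
$$\frac{(\sum\alpha)^2}{\sum\alpha^2}=\Omega(BL).\qquad\square$$

Let $\psi$ be a fixed eligible kernel function that satisfies (9b). Eligibility includes (9a) and $\psi'''<0$. Then $\psi''$ is bounded above on $[1,\infty)$, and $\psi''(t)\ge\psi'(2)/2$ for $t\ge2$. Hence (9c) holds for some $A$. If $-\psi'(t)\sim Ct^{-q}$ as $t\downarrow0$, with $q\ge1$, then $\rho_1=\Theta(r^{-1/(2q)})$ and $\rho_2/\rho_1\to2^{-1/q}$. Therefore
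$$B=\Theta\big(r^{\frac{q+1}{2q}}\big).$$

The upper bounds in [3] use only the decrease of $\Psi$ in each step, so they remain valid for exact line search. Table 1 lists kernels for which the two bounds meet. Each satisfies (9b), as differentiation shows.

**Table 1 Large-update iterations on Example C with exact line search** (numbering as in [3]; $\kappa$ and $q$ fixed; $r$ and $L$ large)

| $i$ | Kernel function $\psi_i(t)$ | Order of $\psi_i'$ at $0$ | Iterations |
|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $1$ | $\Theta(rL)$ |
| 2 | $\frac12(t-\frac1t)^2$ | $3$ | $\Theta(r^{2/3}L)$ |
| 3 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$, $q>1$ | $q$ | $\Theta(r^{(q+1)/(2q)}L)$ |
| 4 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$, $q>1$ | $q$ | $\Theta(r^{(q+1)/(2q)}L)$ |
| 9 | $\frac{t^2-1}2+\frac{(\mathrm e-1)^2}{\mathrm e(\mathrm e^t-1)}-\frac{\mathrm e-1}{\mathrm e}$ | $2$ | $\Theta(r^{3/4}L)$ |
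| 10 | $8t^2-11t+1+\frac2{\sqrt t}-4\log t$ | $3/2$ | $\Theta(r^{5/6}L)$ |
| 11 | $8t^2-10t+\frac2{t^3}$ | $4$ | $\Theta(r^{5/8}L)$ |
| 12 | $\frac{t^2-1}2+\frac6\pi\tan\frac{\pi(1-t)}{2+4t}$ | $2$ | $\Theta(r^{3/4}L)$ |
| 13 | $\frac{t^2-1}2-\log t+\frac18\tan^2\frac{\pi(1-t)}{2+4t}$ | $3$ | $\Theta(r^{2/3}L)$ |

**Remark 5.6** The kernel $\psi_3$ satisfies (9a)-(9c) with $A=1$ for every $q>1$, so $q$ may depend on $r$. Here $\rho_1^{-q}=2\sqrt r+\rho_1$ and $\rho_2^{-q}=4\sqrt r+\rho_2$. Thus $\rho_1\le r^{-1/(2q)}$ and $(\rho_2/\rho_1)^q\le3/4$. Bernoulli's inequality gives $\omega\le4q$, whence
$$B\ge\frac{r^{(q+1)/(2q)}}{2\sqrt q}.$$
The choice $q=\frac12\log r$ yields the best large-update bound in [3]. For this choice Example C requires $\Omega(\sqrt{r/\log r}\,L)$ admissible steps, which is within a factor $O(\log^{3/2}r)$ of that bound.

## 6 Conclusions and remarks

For a structured quadratic term, the rank alone does not determine the cost of following the central path. In a fixed two-sided neighborhood, Z-transformations have worst-case exponent $1/3$ on the orthant and $1/2$ on every other symmetric cone. On the latter cones, neither a fixed condition number $\kappa>1$ nor dynamic updates improve the order of the small-update bound in [3]. Good conditioning and exact line search do not improve the large-update bounds in Table 1 either.

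These lower bounds concern the methods rather than the problems. In Example A, for instance, the projected gradient iteration with unit step contracts by the factor $\eta\le\frac12$, whatever the rank.

Several cases are not covered. Theorems 5.1 and 5.2 require straight steps that lie entirely in $\mathcal N(R)$, so they do not apply to searches along arcs. Theorem 5.5 excludes kernels of subquadratic growth and steps that end where $\Psi$ is increasing. A logarithmic gap also remains in Remark 5.6.
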